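# Thompson Sampling with Rejection Is NP-Hard in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling (TS) is favored in the adaptive control of linear quadratic regulators (LQRs) because drawing a model seems cheaper than searching for an optimistic one. The draw, however, is conditioned on a set of strongly stabilizable models. We ask whether any method can carry out this conditional draw in polynomial time for the TSAC algorithm of Kargin et al. (2022). The answer is no, unless NP = RP. From any 1-in-3 SAT formula we build a single-input system such that, if the formula is satisfiable, the second model drawn by TSAC encodes a solution with probability tending to one. The hard sampling problem arises on the algorithm's own trajectory. It remains hard when the true system is revealed, when the stabilizability test is loosened by any constant factor, and when a Kullback–Leibler error of $n^{2-\alpha}$ is allowed in state dimension $n$. On the same data, one linear regression finds an admissible optimistic model in the confidence ellipsoid.

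## 1 Introduction

Several design principles give $\tilde O(\sqrt T)$ regret in the adaptive control of LQRs. The choice among them often rests on computation, especially when no stabilizing controller is known in advance.

**Optimism and its cost:** The algorithms of Abbasi-Yadkori and Szepesvári (2011) and Lale et al. (2022) minimize the optimal cost over the admissible models in a confidence ellipsoid, which is a non-convex problem. The tractable relaxations of Cohen et al. (2019) and Abeille and Lazaric (2020) start from an accurate initial estimate.

**Thompson Sampling and the rejection step:** Abeille and Lazaric (2017, 2018) replace the minimization by a Gaussian draw, repeated until it is admissible. Kargin et al. (2022) build TSAC on this step and classify it as computationally feasible, in contrast to optimism. Kim et al. (2024) assume that the acceptance probability is close to one. A small acceptance probability would not settle the cost of the step: a Gaussian may almost never fall in a given ball, and yet the conditional law is easy to sample. To our knowledge, it has not been asked whether the conditional law used in LQR admits *any* efficient sampler.

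**Hardness results in control:** NP-hardness is known for constrained feedback design (Blondel and Tsitsiklis, 1997), sparse actuation (Olshevsky, 2014), and static output feedback (Löfberg, 2026; Ahmadi et al., 2026; Barkai and Shames, 2026). These are search problems whose inputs can be chosen freely. The input of TS is generated by its own interaction with the system, and the set it samples from always contains the true system.

### Contributions

**1)** We show that TSAC solves an NP-complete problem at its second draw. Unless NP = RP, no polynomial-time algorithm can imitate its trajectory, even with full knowledge of the system.

**2)** We show that the obstruction survives a constant-factor change of the stabilizability test, removal of the variance inflation, and very coarse approximate sampling.

**3)** We separate sampling from optimism. On the data that make the draw hard, an admissible model in the confidence ellipsoid with cost below the true optimum is found in polynomial time.

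**Table 1:** Treatment of the rejection step. Every set also imposes a Frobenius norm bound.

| Work | Admissible models | Cost of the conditional draw |
|---|---|---|
| Abeille and Lazaric (2017) | Bounded optimal cost | Not analyzed |
| Kargin et al. (2022) | $(\kappa,\gamma)$-stabilizable | Regarded as feasible |
| Kim et al. (2024) | Contractive, bounded cost | High acceptance probability assumed |
| **This work** | $(\kappa,\gamma)$-stabilizable | NP-hard, even approximately |

## 2 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\Theta\|_V=\|V^{1/2}\Theta\|_F$. We identify $\mathbb C^m$ with $\mathbb R^{2m}$, so $\langle y,v\rangle=\operatorname{Re}\sum_j\bar y_jv_j$. The vector $\mathbf 1\in\mathbb C^m$ has all entries equal to one. If no entry of $y$ vanishes, $y^\#$ has entries $y_j/|y_j|^2$. Two arbitrary constants $\alpha\in(0,1]$ and $g\ge2$ are fixed throughout.

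### 2.1 Setting

The system has one input and evolves as
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_0=0,\qquad w_t\sim\mathcal N(0,I_n)\ \text{i.i.d.}$$
The stage cost is $\|x_t\|^2+u_t^2$. Write $\Theta^\top=[A\ \ B]$ and $z_t=(x_t,u_t)$. A stabilizable model has Riccati solution $P(\Theta)$, optimal gain $K(\Theta)$, and optimal average cost $J(\Theta)=\operatorname{tr}P(\Theta)$. The gain $K(\Theta)$ is stabilizing, and it minimizes the noiseless total cost from every initial state $x$, with value $x^\top P(\Theta)x$.

As in Lale et al. (2022) and Kargin et al. (2022), $\Theta$ is *$(\kappa,\gamma)$-stabilizable* if $\|K(\Theta)\|\le\kappa$ and
$$A+BK(\Theta)=HLH^{-1},\qquad H\succ0,\quad \|H\|\|H^{-1}\|\le\kappa,\quad \|L\|\le1-\gamma.$$
By polar decomposition, it suffices that $H$ be invertible. Let $\mathcal S(\kappa,\gamma,S)$ be the set of such models with $\|\Theta\|_F\le S$.

### 2.2 The TSAC Algorithm

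TSAC draws a model every $\tau=\lceil2\gamma^{-1}\log(2\sqrt2\kappa)\rceil$ steps. In epoch $i=0,1,\dots$ it plays $u_t=K_ix_t+\nu_t$, where $K_i$ is the optimal gain of the drawn model. The independent perturbations $\nu_t$ are $\mathcal N(0,2\kappa^2)$ up to a fixed time $T_w$ and zero afterwards. Let
$$\mathcal L_t(\Theta)=\sum_{s<t}\|x_{s+1}-\Theta^\top z_s\|^2+\mu\|\Theta\|_F^2=\|\Theta-\hat\Theta_t\|_{V_t}^2+\min\mathcal L_t,$$
where $V_t=\mu I+\sum_{s<t}z_sz_s^\top$. The draw at time $t$ is $\hat\Theta_t+\beta_tV_t^{-1/2}\eta$, with $\eta$ standard Gaussian, conditioned on an admissible set $\mathcal S$. Its density is proportional to
$$\exp\!\big(-\mathcal L_t(\Theta)/2\beta_t^2\big)\,\mathbb 1\{\Theta\in\mathcal S\}.\tag{1}$$

**Assumption 1 (Tuning).** The set $\mathcal S$ is Borel and
$$\mathcal S(\kappa/g,\,g\gamma,\,S)\subseteq\mathcal S\subseteq\mathcal S(\kappa,\gamma,S).$$
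For $t\in\{0,\tau\}$ and data of size $n^{O(1)}$, we have $1\le\sqrt\mu\le\beta_t\le n^g$.

This includes exact posterior sampling with $\mu=\beta_t=1$. It also includes the tuning of Kargin et al. (2022) for horizon $T$ and confidence level $\delta$, in which $\mu$ is of order $\kappa^6\gamma^{-2}n\log(n(T-T_w)/\delta)$ and
$$\beta_t=\sqrt{n\log\det(V_t/\mu)+2n\log(1/\delta)}+\sqrt\mu S.$$
By (3) below, this tuning satisfies Assumption 1 on our systems whenever $\log(T/\delta)\le n^{g-1}$.

## 3 The Hard Systems

A *formula* is a list of triples from $\{1,\dots,p\}$. A *solution* is a vector $\sigma\in\{\pm1\}^p$ whose entries sum to $-1$ on every triple. Deciding whether a solution exists is positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4).

**Scales.** Put $m=2(p+1)$ and $k=2m$, and let
$$\lambda=m^5,\qquad \epsilon=\lambda^{-5},\qquad \rho=1+\epsilon,\qquad h=m^{-a},\qquad n=m^b,$$
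$$\kappa=\frac{m\epsilon}{\lambda^2h},\qquad \gamma=\epsilon/\ell,\qquad S=\lambda^3.\tag{2}$$
Asymptotic notation refers to $m\to\infty$, uniformly over formulas. The symbol $\operatorname{poly}(m)$ denotes a bound $m^C$ with $C$ independent of $a,b,\ell$. Finitely many such bounds occur, and we fix the integer $a$ so large that $h^{1/4}\operatorname{poly}(m)\to0$ for all of them. We then fix integers $b\ge12a/\alpha$ and $\ell\ge b(g+4)$. For large $m$,
$$\kappa,\ \gamma^{-1},\ S,\ \tau\ \le\ h^{-1}\le n^{\alpha/12},\qquad n^{g+4}\le\kappa^\ell\le\rho^\tau\le n^{O(1)}.\tag{3}$$

**Modes.** Index $\mathbb C^m$ by $j=0,\dots,m-1$. Let $\Pi$ multiply coordinate $j$ by $\omega_j=e^{i\pi(4j+1)/(2m)}$. As a real matrix, $\Pi$ is orthogonal, and its eigenvalues are the $k$ roots of $z^k=-1$. Also $\omega_{j+m/2}=-\omega_j$.

**Encoding the formula.** Let $U$ be the real subspace of vectors $y\in\mathbb C^m$ such that

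- $y_{j+m/2}=y_j$ and $\operatorname{Re}y_j=\operatorname{Im}y_0$ for $0\le j\le p$;
- $\operatorname{Im}(y_0+y_{j_1}+y_{j_2}+y_{j_3})=0$ for each triple $(j_1,j_2,j_3)$.

A solution $\sigma$, with $\sigma_0=1$, gives a vector $y^\sigma\in U$ through $y^\sigma_j=(1+i\sigma_j)/\sqrt2$. It satisfies $(y^\sigma)^\#=y^\sigma$. In the other direction, define
$$\operatorname{dec}(y)=\big(\operatorname{sign}\operatorname{Im}(y_j^2)\big)_{1\le j\le p}.$$

Under $j\mapsto j+m/2$, vectors in $U$ are periodic and vectors in $\Pi^{-1}U$ are antiperiodic. The two spaces are therefore orthogonal. Let $W$ be the symmetric matrix that acts as $1$ on $U$, as $\lambda^2$ on $\Pi^{-1}U$, and as $\lambda$ on the orthogonal complement of both. Then $I\preceq W\preceq\lambda^2I$, and for every $y$,
$$\operatorname{dist}(y,U)\le\|Wy\|/\lambda,\qquad \operatorname{dist}(y,U)\le\lambda\|W^{-1}\Pi^{-1}y\|.\tag{4}$$

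**The plant.** Split vectors as $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$, and split gains in the same way. Set
$$A_*=\begin{bmatrix}\rho W\Pi W^{-1}&0\\0&0\end{bmatrix},\qquad B_*=\begin{bmatrix}\lambda^2h\,W\mathbf 1\\0\end{bmatrix}.$$
These entries can be computed to polynomially many bits in polynomial time. No solution of the formula is used.

## 4 Theoretical Analysis

Let $\mathsf P_1$ be the law (1) of the second draw, given the first epoch.

**Theorem 2 (The second draw solves the formula).** *For large $m$, we have $\Theta_*\in\mathcal S(\kappa/g,g\gamma,S/g)$. Suppose that Assumption 1 holds and the formula has a solution. With probability $1-o(1)$, a run of TSAC on $\Theta_*$ has the following properties.*

*(i) $\mathsf P_1\{\operatorname{dec}(W^{-1}B')\text{ is not a solution}\}\le\exp(-n^{2-\alpha/3})$.*

*(ii) All states and inputs before time $\tau+k$ have size $n^{O(1)}$. A solution can be computed in polynomial time from their values rounded to the nearest integer.*

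**Corollary 3 (Hardness).** *Consider randomized algorithms that receive the tuning and a rational plant in $\mathcal S(\kappa/g,g\gamma,S/g)$, and run in time polynomial in the input length, $\kappa$, $\gamma^{-1}$ and $S$. Unless NP = RP, no such algorithm can always do either of the following.*

*(a) Produce the first $2\tau$ states and inputs of TSAC, rounded to integers, within total variation distance $0.99$.*

*(b) Given data for the first epoch, sample from a law $\mathsf Q$ with $\mathrm{KL}(\mathsf Q\,\|\,\mathsf P_1)\le n^{2-\alpha}$, where models are rounded to $n$ binary places.*

*This holds even if the algorithm may choose any $\mathcal S$ allowed by Assumption 1.*

An efficient implementation of TSAC would accomplish (a) when run on a simulated plant. Part (b) covers approximate methods, such as Langevin or variational samplers, with an error of $n^{-\alpha}$ nats per coordinate.

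The analysis of optimism uses three properties of the selected model: it is admissible, it lies in the confidence ellipsoid, and its cost is at most $J(\Theta_*)$. All three are easy to achieve here.

**Proposition 4 (An optimistic model on the same data).** *Use the tuning of Kargin et al. (2022). Draw $\xi\sim\mathcal N(0,I_k)$, set $B^\circ=(\lambda^6h\xi,0)$, and let $A^\circ=[C^\circ\ \ 0]$, where $C^\circ$ minimizes $\sum_{t<\tau}\|x_{t+1}-Cx_t'-B^\circ u_t\|^2$. With probability $1-o(1)$,*
$$\Theta^\circ\in\mathcal S,\qquad \|\Theta^\circ-\hat\Theta_\tau\|_{V_\tau}\le\beta_\tau,\qquad J(\Theta^\circ)<J(\Theta_*).$$

This procedure uses neither the formula nor $\Theta_*$.

### 4.1 Prior Work on Hardness of Sampling and Challenges

Jerrum, Valiant and Vazirani (1986) showed that sampling can be hard when search is easy. They pad a directed graph so that its longest cycles outnumber all other cycles. We borrow this idea: the $n-k$ idle coordinates of the plant make the models that encode solutions dominate in volume.

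Three difficulties are specific to adaptive control. The reduction cannot choose $\hat\Theta_\tau$ and $V_\tau$, which TSAC generates itself. The plant must be admissible although no solution is known. Finally, the draw perturbs every entry of the model, so the encoding must tolerate unstructured errors.

### 4.2 Details of the Analysis

During the first epoch the unstable coordinates grow. This identifies the first $k$ columns of $A_*$, while the data say little about $B_*$. Let $X=[x_0'\ \cdots\ x_{\tau-1}']$. We call the first-epoch data *regular* if, for some $K_0$ with $\|K_0\|\le2n^{-2/3}$ and all $t<\tau$,
$$\|x_{t+1}-\Theta_*^\top z_t\|\le3\sqrt n,\qquad |u_t-K_0x_t|\le3\sqrt n,\qquad n^{g+3}\le\sigma_{\min}(X)\le\|X\|\le n^{O(1)}.\tag{5}$$

**Lemma 5 (The trajectory).** *With probability $1-o(1)$, all of the following hold:*

- *the first-epoch data are regular;*
- *for $t<\tau+k$, we have $\|w_t\|,|\nu_t|\le2\sqrt n$ and $\|z_t\|\le n^{O(1)}$;*
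- *the matrix $X_+=[x_\tau'\ \cdots\ x_{\tau+k-1}']$ satisfies $\sigma_{\min}(X_+)\ge2n^{g+3}$.*

## 5 Proof Outline of Drawing a Solution with High Probability

### 5.1 The Optimal Gain under Weak Actuation

When control is expensive, the optimal regulator approximately reflects the unstable poles across the unit circle (Kwakernaak and Sivan, 1972). For our modes, the gain that does so is explicit. Let $c=\rho(1-\rho^{-2k})/m=(4+o(1))\epsilon$, and define
$$G(y)x=-c\,\langle W^{-1}\Pi^{-1}y^\#,\,x'\rangle.$$

**Lemma 6 (Gain formula).** *Suppose $\|A-A_*\|\le2mh$ and $\|B''\|\le mh$. Suppose also that $y=W^{-1}B'/h$ satisfies $\lambda^{-1}\le|y_j|\le\lambda^7$ for all $j$. Then $\Theta$ is stabilizable and*
$$\|hK(\Theta)-G(y)\|\le h^{1/4}.$$
*Moreover, $A+BK(\Theta)=HLH^{-1}$ with $\|L\|\le1-\epsilon/2$ and $\|H\|\|H^{-1}\|\le\operatorname{poly}(m)$.*

### 5.2 Local Geometry of the Admissible Set

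By (4), a short input vector forces $y$ to be near $U$, and a small gain forces $y^\#$ to be near $U$. Together these conditions equalize the moduli $|y_j|$, so the imaginary parts become Boolean variables.

**Lemma 7 (Admissible models near $A_*$).** *Suppose $\|A-A_*\|\le2mh$.*

*(a) If $B$ is within $h^2$ of $B_*$, or of $(hy^\sigma,0)$ for a solution $\sigma$, then $\Theta$ is $(\kappa/g,g\gamma)$-stabilizable.*

*(b) Suppose $\Theta$ is stabilizable, $\|K(\Theta)\|\le\kappa$ and $\|B\|\le mh$. Then $y=W^{-1}B'/h$ satisfies $1/(3m)\le|y_j|\le m$ for all $j$. There are a real $s\ne0$ and a solution $\sigma$ such that*
$$y_j=s\big(1+i\sigma_j+O(1/m)\big),\qquad 1\le j\le p.$$

### 5.3 Final Bound

The input vector shares the Frobenius budget with about $n^2$ poorly identified entries of $A$. Spending $\|B\|^2$ of that budget reduces their available volume by a factor of roughly $\exp(-n^2\|B\|^2/2S^2)$. The draw therefore favors short admissible input vectors. Solutions supply such vectors of length $\sqrt m\,h$, and by Lemma 7 all those of length at most $mh$ encode solutions.

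**Lemma 8 (Concentration).** *If Assumption 1 holds, the data are regular, and the formula has a solution, then*
$$\mathsf P_1\{\|A-A_*\|\le2mh,\ \|B\|\le mh\}\ge1-\exp(-n^{2-\alpha/3}).$$

## 6 Conclusion and Future Directions

Conditioning on strong stabilizability places a hard optimization problem inside the sampling step of TSAC. On the systems constructed here, that step is NP-hard, although an optimistic model is easy to find.

The result concerns the cost of an early update. It does not contradict the regret bound of Kargin et al. (2022), and it does not show that low regret is hard to achieve. Proposition 4 finds an optimistic model, not the exact minimizer of $J$.

Our proof uses the gain bound, the fixed epoch length, and the common Frobenius radius in Assumption 1. It would be interesting to know whether cost-based rejection or resampling at every step is also hard, and whether a different prior admits an efficient sampler.

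# Appendix

Appendix A records two elementary facts. Appendices B and C prove the deterministic Lemmas 6 and 7. Appendices D and E prove Lemmas 5 and 8. Appendix F derives the main results. Throughout, $m$ is sufficiently large.

## A Technical Facts

**Krylov matrices.** Let $\mathcal C(y)=[y\ \ \Pi y\ \cdots\ \Pi^{k-1}y]$. For $0<|l|<k$, the sum $\sum_j\omega_j^l$ is zero unless $l=\pm m$, when it equals $\pm im$. Its real part vanishes in every case. Hence
$$\mathcal C(y^\#)^\top\mathcal C(y)=mI.\tag{6}$$
In particular, $\mathcal C(\mathbf 1)/\sqrt m$ is orthogonal. We have $\mathcal C(y)=D_y\,\mathcal C(\mathbf 1)$, where $D_y$ is coordinatewise multiplication by $y$. The singular values of $\mathcal C(y)$ are therefore the numbers $\sqrt m|y_j|$.

**Frobenius balls.** If $Y$ is uniform in the Frobenius ball of radius $r$ in $\mathbb R^{n\times q}$, then
$$\mathbb P\{\|Y\|>s\}\le9^{n+q}\exp(-nqs^2/8r^2).\tag{7}$$
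We may assume $s\le r$. Take $1/4$-nets of the two unit spheres, of sizes at most $9^n$ and $9^q$. Then $\|Y\|$ is at most twice the maximum of $u^\top Yv$ over the nets (Vershynin, 2018, Section 4.4). Each cap $\{u^\top Yv\ge s/2\}$ lies in a ball of radius $(r^2-s^2/4)^{1/2}$, so its relative volume is at most $\exp(-nqs^2/8r^2)$. A union bound gives (7).

## B Proof of Lemma 6

Put $\bar u=hu$ and $\bar B=B/h$. Multiplying the stage cost by $h^2$ turns it into $h^2\|x\|^2+\bar u^2$.

**An exact identity.** First consider $x^+=A_*x+\bar B\bar u$. In the coordinates $\xi=\mathcal C(y)^{-1}W^{-1}x'$, the first block reads
$$\xi_0^+=\bar u-\rho\xi_{k-1},\qquad \xi_l^+=\rho\xi_{l-1}\quad(1\le l<k).$$
By (6) and $\Pi^k=-I$, we have $G(y)x=\rho(1-\rho^{-2k})\xi_{k-1}$. Define
$$\Phi_y(x)=(\rho^{2k}-1)\sum_{l=0}^{k-1}\rho^{-2l}\xi_l^2.$$
Then $\Phi_y(x^+)-\Phi_y(x)=(\rho^{2k}-1)\big[(\bar u-\rho\xi_{k-1})^2-\rho^{2-2k}\xi_{k-1}^2\big]$. Completing the square gives
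$$\bar u^2+\Phi_y(A_*x+\bar B\bar u)-\Phi_y(x)=\rho^{2k}\big(\bar u-G(y)x\big)^2.\tag{8}$$

**Stability.** Under $\bar u=G(y)x$, the variables $\rho^{-2l}\xi_l$ evolve by $\rho^{-1}O$, where $O$ is a signed cyclic permutation. Let
$$H_1=W\mathcal C(y)\operatorname{diag}(\rho^{2l}),\qquad H=\begin{bmatrix}H_1&0\\ \rho\,\bar B''G(y)'H_1O^\top&I\end{bmatrix}.$$
Direct multiplication gives
$$H^{-1}\big(A_*+\bar BG(y)\big)H=\operatorname{diag}(\rho^{-1}O,\,0).\tag{9}$$
The norms of $H$, $H^{-1}$, $\bar B$, $G(y)$ and the quadratic form $\Phi_y$ are at most $\operatorname{poly}(m)$. Thus $\|H^{-1}(A+\bar BG(y))H\|\le1-\epsilon/2$, and $\Theta$ is stabilizable.

**Comparison of costs.** Take a noiseless trajectory of $(A,\bar B)$ with $\|x_0\|=1$, such that $v_t=\bar u_t-G(y)x_t$ is square summable. The last bound gives
$$\sum_t(\|x_t\|^2+\bar u_t^2)\le\operatorname{poly}(m)\,(1+\|v\|_2^2).$$
Sum (8) along the trajectory. Replacing $A_*$ by $A$ changes term $t$ by at most $h\operatorname{poly}(m)(\|x_t\|^2+\bar u_t^2)$. After telescoping, we obtain, with $\theta=h\operatorname{poly}(m)$,
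$$\Big|\sum_t(h^2\|x_t\|^2+\bar u_t^2)-\Phi_y(x_0)-\rho^{2k}\|v\|_2^2\Big|\le\theta(1+\|v\|_2^2).$$
The optimal trajectory decays exponentially, so this bound applies to it. Comparing it with the trajectory $v\equiv0$ yields $(1-\theta)\|v\|_2^2\le2\theta$ and
$$|h^2x_0^\top P(\Theta)x_0-\Phi_y(x_0)|\le\theta.\tag{10}$$
Since $v_0=(hK(\Theta)-G(y))x_0$, we get $\|hK(\Theta)-G(y)\|\le2\sqrt\theta\le h^{1/4}$. Finally, (9) gives
$$\|H^{-1}(A+BK(\Theta))H\|\le\rho^{-1}+h^{1/4}\operatorname{poly}(m)\le1-\epsilon/2.\qquad\blacksquare$$

## C Proof of Lemma 7

**(a)** The vector $y=W^{-1}B'/h$ is within $h$ of $\lambda^2\mathbf 1$ or of $y^\sigma$. Hence $y^\#$ is within $2h$ of $\lambda^{-2}\mathbf 1$ or of $y^\sigma$, respectively. The matrix $W^{-1}$ has norm at most one and acts as $\lambda^{-2}$ on $\Pi^{-1}U$. In both cases,
$$\|W^{-1}\Pi^{-1}y^\#\|\le\sqrt m/\lambda^2+2h.$$
Lemma 6 and (2) give $\|K(\Theta)\|\le(4+o(1))\kappa/\sqrt m\le\kappa/g$. The other two conditions follow from Lemma 6, because $\operatorname{poly}(m)\le\kappa/g$ and $g\gamma\le\epsilon/2$.

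**(b)** From $\|Wy\|\le m$ and (4), we have $\|y\|\le m$ and $\operatorname{dist}(y,U)\le m^{-4}$.

*Every mode is actuated.* Conjugating the closed loop by $\bar W=\operatorname{diag}(W,I)$ gives $M+F$, where
$$M=\operatorname{diag}(\rho\Pi,0),\qquad F=\bar W^{-1}\big(A-A_*+BK(\Theta)\big)\bar W,\qquad \|F\|\le2m^2\epsilon.$$
The matrix $M$ is normal. Its eigenvalue $\rho\omega_j$ is simple and lies at distance at least $2/m$ from the others. A corresponding unit eigenvector $e$ is supported on the two real coordinates of mode $j$.

By the Bauer–Fike theorem and continuity of eigenvalues, $M+F$ has an eigenvalue $z$ within $\|F\|$ of $\rho\omega_j$. Let $v$ be a unit eigenvector for $z$. Since $(M-z)v=-Fv$, the component of $v$ orthogonal to $e$ has norm at most $m\|F\|=o(1)$. Thus $|e^*v|\ge1/2$. Stability gives $|z|<1$, and therefore
$$\epsilon/2\le|(\rho\omega_j-z)e^*v|=|e^*Fv|\le2mh\lambda^2+h|y_j|\kappa\lambda^2=o(\epsilon)+m\epsilon|y_j|.$$
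It follows that $|y_j|\ge1/(3m)$.

*The reciprocal vector is near $U$.* Lemma 6 now applies and gives $\|G(y)\|\le h\kappa+h^{1/4}\le2m\epsilon/\lambda^2$. Hence $\|W^{-1}\Pi^{-1}y^\#\|\le m/\lambda^2$. By (4), $\operatorname{dist}(y^\#,U)\le m^{-4}$.

*Rounding.* By the definition of $U$, there are reals $s$ and $\tilde s$ such that, for all $j$,
$$\operatorname{Re}y_j=s+O(m^{-4}),\qquad \operatorname{Im}y_0=s+O(m^{-4}),\qquad \frac{\operatorname{Re}y_j}{|y_j|^2}=\tilde s+O(m^{-4}).$$
The bound on $|y_0|$ gives $|s|\ge1/(5m)$. The last ratio therefore has absolute value at least $1/(6m^3)$. Comparing its values at $j$ and at $0$ gives
$$|y_j|^2=(1+O(1/m))|y_0|^2=(2+O(1/m))s^2.$$
Hence $\operatorname{Im}y_j=s(\sigma_j+O(1/m))$ for some signs $\sigma_j$. On each triple, the constraint defining $U$ gives $1+\sigma_{j_1}+\sigma_{j_2}+\sigma_{j_3}=O(1/m)$. This quantity is an integer, so it is zero. $\blacksquare$

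## D Proof of Lemma 5

**The first draw.** Suppose $\|\Theta\|\le n^{-1/3}$. Comparison with zero input gives $\|P(\Theta)\|\le2$. Hence $\|K(\Theta)\|\le\|B\|\|P(\Theta)\|\|A\|\le2n^{-2/3}$, and the closed loop has norm at most $1/2$. Every such model in the Frobenius ball of radius $S$ therefore belongs to $\mathcal S$.

By (3) and (7), these models fill all but an $e^{-n}$ fraction of that ball. At $t=0$, the exponential factor in (1) lies in $[e^{-S^2},1]$ on the ball. Thus $\|K_0\|\le2n^{-2/3}$ with probability $1-o(1)$. Fix any such $K_0$.

**The dynamics.** Gaussian tail bounds and (3) give $\|w_t\|,|\nu_t|\le2\sqrt n$ for all $t<\tau+k$, with probability $1-o(1)$. We have $x''_{t+1}=w''_t$. In epoch $i$, the vector $\chi_t=W^{-1}x'_t$ obeys
$$\chi_{t+1}=(\rho\Pi+F_i)\chi_t+e_t,$$
$$F_i=\lambda^2h\mathbf 1K_i'W,\qquad e_t=W^{-1}w_t'+\lambda^2h\mathbf 1(K_i''x_t''+\nu_t).$$
Here $\|F_0\|\le n^{-1/2}$, and $\|F_1\|\le\lambda^2m^{3/2}\epsilon$ because $\|K_1\|\le\kappa$. Under the noise bounds, $\|e_t\|\le3\sqrt n$. Together with (3), this gives $\|z_t\|\le n^{O(1)}$ for $t<\tau+k$.

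**Every mode becomes large.** In this paragraph we condition only on $K_0$. The vectors $e_t$ with $t<\tau$ depend on the disjoint groups $(w_t',w_{t-1}'',\nu_t)$. They are independent centered Gaussians with covariances between $\lambda^{-4}I$ and $2I$. For $t\le\tau$, all singular values of $(\rho\Pi+F_0)^t$ are $(1+o(1))\rho^t$.

Put $t_0=\tau-k$ and $\varsigma^2=\sum_{t<t_0}\rho^{2t}$, so that $\varsigma\ge n^{g+4}/2$. The covariance of $\chi_{t_0}$ lies between $\varsigma^2I/(2\lambda^4)$ and $4\varsigma^2I$. Bounding the planar Gaussian density of each mode, and applying Markov's inequality to the squared norm, gives
$$\min_j|(\chi_{t_0})_j|\ge\frac{\varsigma}{m\lambda^2},\qquad \|\chi_{t_0}\|\le m\varsigma$$
with probability at least $1-9/m$.

**Two windows.** On the intersection of these events, the recursion gives
$$\|\chi_{t_0+l}-\Pi^l\chi_{t_0}\|=O(\lambda^2m^{7/2}\epsilon\varsigma),\qquad 0\le l<2k.$$
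The two matrices formed by the $k$ vectors $\chi_t$ starting at $t_0$ and at $\tau$ are therefore within $O(\lambda^2m^4\epsilon\varsigma)=O(\varsigma/(m\lambda^2))$ of $\mathcal C(\chi_{t_0})$ and $-\mathcal C(\chi_{t_0})$, respectively. By Appendix A, $\sigma_{\min}(\mathcal C(\chi_{t_0}))\ge\varsigma/(\sqrt m\lambda^2)$. Since $W\succeq I$, both $X$ and $X_+$ have smallest singular value at least $\varsigma/(2\sqrt m\lambda^2)\ge2n^{g+3}$. $\blacksquare$

## E Proof of Lemma 8

**Coordinates.** Write $A=[C\ \ Z]$, where $C$ has $k$ columns. Put $Y=[Z\ \ B]$ and
$$\Delta=C-C_*+(B-B_*)K_0'.$$
The change of variables $(C,Y)\mapsto(\Delta,Y)$ preserves volume. Let $w_t=x_{t+1}-\Theta_*^\top z_t$ and $\nu_t=u_t-K_0x_t$ denote the residuals in (5). Then
$$\mathcal L_\tau(\Theta)=\|E(Y)-\Delta X\|_F^2+\mu\|\Theta\|_F^2,\tag{11}$$
where column $t$ of $E(Y)$ is $w_t-Zx_t''+(B_*-B)(K_0''x_t''+\nu_t)$.

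On the ball $\|\Theta\|_F\le S$, we have $\|E(Y)\|_F^2=O(\tau S^2n)=O(n^{5/4})$. By (5) and Assumption 1, the weight $f=\exp(-\mathcal L_\tau/2\beta_\tau^2)\le1$ satisfies, on this ball,
$$f\ge e^{-n^{3/2}}\ \text{ if }\|\Delta\|_F\le\|X\|^{-1},\qquad f\le e^{-n^3}\ \text{ if }\|\Delta\|_F>1/n.\tag{12}$$

If $\|\Delta\|_F\le1/n$ and $\|Y\|_F\le S$, then (3) gives
$$\|C-C_*\|_F\le5Sn^{-2/3}\le mh,\qquad \big|\|C\|_F^2-\|C_*\|_F^2\big|\le h^2.\tag{13}$$

Let $r^2=S^2-\|A_*\|_F^2$. Since $\|A_*\|_F\le\rho\lambda^2\sqrt k=o(S)$, we have $r^2\in[S^2/2,S^2]$. Let $N=n(n-k+1)$ be the dimension of $Y$, and let $\Omega$ be the volume of the ball of radius $r$ in $\mathbb R^N$. Put
$$\Lambda=Nh^2/r^2\ge\tfrac12n^{2-\alpha/3}\ge\tfrac12n^{5/3}.$$

**The normalizing constant.** Fix a solution $\sigma$ and consider the models with
$$\|\Delta\|_F\le\|X\|^{-1},\qquad \|B-(hy^\sigma,0)\|\le h^2,\qquad \|Z\|_F^2\le r^2-3mh^2,\qquad \|Z\|\le mh.$$
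They have $\|B\|^2\le2mh^2$. By (13), they satisfy $\|\Theta\|_F\le S$ and $\|A-A_*\|\le2mh$. Lemma 7(a) places all of them in $\mathcal S$.

The $\Delta$ and $B$ factors together have volume at least $\exp(-O(nk\log n))$. By (7), the condition $\|Z\|\le mh$ keeps at least half of the $Z$ ball. Volumes of unit balls decrease with the dimension beyond five, so that ball has volume at least
$$\Omega\,r^{-n}(1-3mh^2/r^2)^{N/2}\ge\Omega\,r^{-n}e^{-2m\Lambda}.$$
With (12), we obtain
$$\int_{\mathcal S}f\ge\Omega\exp(-2m\Lambda-2n^{3/2}).\tag{14}$$

**Large $\Delta$.** By (12), the part of $\mathcal S$ with $\|\Delta\|_F>1/n$ has weight at most $e^{-n^3}(2S)^{n(n+1)}$. The right side of (14) is at least $e^{-O(n^2\log n)}$. This part therefore has probability at most $e^{-n^3/2}$.

**Large $Y$.** On the rest of $\mathcal S$, (13) gives $\|Y\|_F^2\le r^2+h^2$. The $\Delta$ ball has volume at most one, and the $Y$ ball has volume at most $\Omega e^{\Lambda/2}$. By (7), the part with $\|Y\|>mh$ has weight at most
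$$\Omega\,e^{\Lambda/2}\,9^{2n}\,e^{-m^2\Lambda/16}.$$
Dividing by (14) bounds its probability by $e^{-m^2\Lambda/32}$.

The two exceptional probabilities sum to at most $\exp(-n^{2-\alpha/3})$. Outside these events, $\|B\|\le mh$ and $\|Z\|\le mh$. Then (13) gives $\|A-A_*\|\le2mh$. $\blacksquare$

## F Proofs of the Main Results

### F.1 Proof of Theorem 2

Admissibility of the plant follows from Lemma 7(a) and $\|\Theta_*\|_F=o(S)$. Part (i) follows from Lemmas 5, 8 and 7(b).

For (ii), work on the events of Lemmas 5 and 8. Let $\tilde X_+$ and $\tilde u$ be the rounded versions of $X_+$ and of the row $(u_\tau,\dots,u_{\tau+k-1})$. Since $k\le\tau$, all these inputs use the gain $K_1$. Hence $\|\tilde u-K_1'\tilde X_+\|\le n$, while $\sigma_{\min}(\tilde X_+)\ge n^{g+3}$. The row $\hat K=\tilde u\tilde X_+^{-1}$ is therefore within $1/n$ of $K_1'$.

Let $y=W^{-1}B'/h$ for the drawn model. Lemma 7(b) verifies the hypotheses of Lemma 6, which gives
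$$\big\|(h/c)\,\Pi W\hat K^\top+y^\#\big\|\le h^{1/4}\operatorname{poly}(m)=o(1/m).$$
Each $y_j^\#$ has modulus at least $1/m$ and the same argument as $y_j$. By Lemma 7(b), $\operatorname{dec}(\Pi W\hat K^\top)$ is a solution. The signs are determined with a constant angular margin, so polynomial precision suffices. $\blacksquare$

### F.2 Proof of Corollary 3

Given a formula, construct $\Theta_*$ and round it to $n$ binary places, obtaining $\bar\Theta$. By Lemma 7(a), $\bar\Theta\in\mathcal S(\kappa/g,g\gamma,S/g)$.

**(a)** The gains of TSAC are bounded by $\kappa$, so $\mathbb E\|z_t\|^2\le e^{O(\tau\log n)}=e^{o(n)}$ for $t\le2\tau$. The KL divergence between its trajectory laws under the two plants is at most
$$\tfrac12\sum_{t\le2\tau}\mathbb E\|(\Theta_*-\bar\Theta)^\top z_t\|^2=o(1).$$
By Pinsker's inequality and Theorem 2(ii), the output of the assumed algorithm yields a solution with probability at least $0.01-o(1)$, whenever one exists.

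**(b)** Simulate the first epoch with $K_0=0$ to polynomial precision. Appendix D applies to this gain and establishes (5) with room for rounding. The data are therefore regular with probability $1-o(1)$.

Suppose a solution exists, and let $\mathcal B$ be the set of rounded models that fail to decode to one. The margin in Lemma 7(b) survives rounding, so Lemma 8 gives $\mathsf P_1(\mathcal B)\le\exp(-n^{2-\alpha/3})$. By data processing for the indicator of $\mathcal B$,
$$\mathsf Q(\mathcal B)\le\frac{\mathrm{KL}(\mathsf Q\|\mathsf P_1)+\log2}{n^{2-\alpha/3}}=o(1).$$

In either case, we check the decoded assignment and accept only if it is a solution. A constant number of repetitions places positive 1-in-3 SAT in RP. All estimates are uniform over the sets allowed by Assumption 1. $\blacksquare$

### F.3 Proof of Proposition 4

Work on regular data. The vector $y=W^{-1}(B^\circ)'/h=\lambda^6W^{-1}\xi$ has covariance between $\lambda^8I$ and $\lambda^{12}I$. With probability $1-o(1)$, every mode therefore satisfies $\lambda^3\le|y_j|\le\lambda^7$.

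**Admissibility.** Here $Z=0$ and $\|B^\circ-B_*\|=o(1)$, so the matrix $E(Y)$ in (11) satisfies $\|E(Y)\|_F^2\le16n\tau$. The regression projects its rows onto the row space of $X$. Consequently,
$$\|\Delta\|_F\le\|E(Y)\|_F/\sigma_{\min}(X)\le1/n,\qquad \|E(Y)-\Delta X\|_F^2\le16n\tau.$$
By (13), $\|A^\circ-A_*\|\le mh$ and $\|\Theta^\circ\|_F\le S/2$. Since $\|G(y)\|\le c\sqrt m\lambda^{-3}$, Lemma 6 shows that $\Theta^\circ$ is $(\kappa/g,g\gamma)$-stabilizable. Thus $\Theta^\circ\in\mathcal S$.

**The confidence ellipsoid.** The tuning satisfies $\mu\ge n\tau$ and $\beta_\tau\ge\sqrt\mu S$. Hence
$$\|\Theta^\circ-\hat\Theta_\tau\|_{V_\tau}^2\le\mathcal L_\tau(\Theta^\circ)\le16\mu+\mu S^2/4\le\beta_\tau^2.$$

**Optimism.** The factorization of $\mathcal C(y)$ in Appendix A gives
$$\Phi_y(x)=(4+o(1))\,\epsilon\sum_j\frac{|(W^{-1}x')_j|^2}{|y_j|^2}.$$
The plant corresponds to $y_*=\lambda^2\mathbf 1$. For a unit vector $x$ with $x''=0$, we get $\Phi_y(x)\le2\lambda^{-2}\Phi_{y_*}(x)$ and $\Phi_{y_*}(x)\ge\epsilon\lambda^{-8}$. By (10), each of the first $k$ diagonal entries of $P(\Theta^\circ)$ is smaller than the corresponding entry of $P(\Theta_*)$. The remaining diagonal entries equal one for both models, because the corresponding columns of $A^\circ$ and $A_*$ vanish. Therefore $J(\Theta^\circ)<J(\Theta_*)$. $\blacksquare$
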